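# Detecting dependence with unknown margins: a sharp threshold for copula components of high degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contamination families model a copula density by a starting density plus a few products of orthogonal functions. We ask which components can be detected when the margins are unknown. We consider densities $1+\theta a(u)\tilde a(v)$, where $a$ and $\tilde a$ are bounded waves of degrees $r$ and $s$, such as cosines or differences of two Legendre polynomials. Each degree is either $o(\sqrt n)$, or much larger than $\sqrt n$ and $o(n)$. The limiting power of the best rank test is obtained in all three resulting cases. When both degrees are high there is a phase transition. For cosines, let $n^2\theta^2/(\pi^2rs)\to\lambda$. If $\lambda<1$, the log-likelihood ratio of the ranks is asymptotically normal with variance $-\frac12\log(1-\lambda^2)$, and no test is consistent uniformly over the margins. If $\lambda\ge1$, a consistent rank test exists. For $\lambda>1$ the degrees need not be known, provided that they are of the same order and much larger than $\sqrt{n\log n}$. In that range the search over models does not move the threshold, whereas the usual thresholding of estimated cosine coefficients selects nothing for any finite $\lambda$.

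*Keywords and phrases:* copula, contamination family, Legendre polynomials, rank likelihood, model selection, phase transition, permanent.

*Mathematics Subject Classification:* 62H05, 62G10, 62G20, 60C05

## 1 Introduction

Copulas allow dependence to be studied apart from the margins. Kallenberg (2008a) approximates a copula density by adding a few products of Legendre polynomials to a simple starting density. In Kallenberg (2008b) the data choose these products among all degrees up to $m_n$. A term is retained when its squared estimated coefficient exceeds a penalty such as
$$\Delta_n=n^{-1}(\log n)(\log m_n).\tag{1.1}$$
The theory in that paper assumes known margins, while its data analysis uses ranks. The effect of this replacement is left open. A basic question is therefore which components of a copula can be seen at all when the margins are unknown.

A rank locates an observation on the uniform scale only up to about $n^{-1/2}$. For components of degree well below $\sqrt n$ this does little harm. That is the setting of classical rank theory (Hájek and Šidák (1967)) and of the data-driven tests of Kallenberg and Ledwina (1999). Series estimators based on ranks are studied by Autin et al. (2010) and Ngounou Bakam and Pommeret (2020). The minimax test of Gayraud and Tribouley (2009) keeps its resolution below $\sqrt n$. Hoff et al. (2014) find the limit of the rank likelihood for Gaussian copulas, and Arias-Castro et al. (2020) study rank tests against sparse Gaussian mixtures. Berrett et al. (2021) obtain minimax rates for testing independence in a basis that is fixed on the scale of the observations. We know of no earlier determination of the best possible power against a component of degree above $\sqrt n$ with unknown margins.

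At such degrees the rank of an observation says almost nothing about the phase of the component. The phase does stay coherent over about $n^2/r^2$ consecutive ranks, where $r$ is the degree. The ranks thus carry two hidden, slowly diffusing phases, one for each coordinate, and information arises from aligning them.

We solve the resulting testing problem for a uniform start and one product of two bounded waves. With one high degree, the best power increases gradually with the signal. With two high degrees, it reaches one at a finite, explicit signal strength. For the density $1+2\theta\cos(\pi ru)\cos(\pi sv)$ with $\sqrt n\ll r,s\ll n$, the critical value is
$$|\theta|=\pi\sqrt{rs}/n .$$
The same value is critical when $r$ and $s$ are unknown, if $r\asymp s$ and $r^2\gg n\log n$. This contrasts with known margins, where a search over the degrees costs a logarithmic factor.

The transition has the form known from spiked random matrices (Baik et al. (2005), Onatski et al. (2013)) and from community detection (Mossel et al. (2015)). Several of our tools have precedents in that literature and nearby. Bounding a second moment through a sub-Gaussian overlap is the method of Perry et al. (2018). Our permanent inequality is an uncentred relative of one due to Han and Niles-Weed (2024). Convergence of a random analytic function through its coefficients is used as in Bordenave et al. (2022). For unknown degrees we amplify a weak hint by a linear iteration that never returns to the same part of the data, in the spirit of Decelle et al. (2011) and Hopkins and Steurer (2017). In our problem the observation is a single permutation, and the hidden variables are functions of order statistics.

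Section 2 introduces the model and shows that only rank tests need be considered. Section 3 contains two lemmas. The main results, Theorems 4.1 and 4.3, are in Section 4, and Section 5 evaluates them for the cosine and Legendre systems.

## 2 Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with continuous margins $F_X,F_Y$ and copula density $f$. Put $U_i=F_X(X_i)$ and $V_i=F_Y(Y_i)$, and let $R_i$ and $S_i$ be their ranks. Limits may be taken along any sequence of sample sizes tending to infinity. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.1 Contamination families

We test $f=1$ against a density
$$f(u,v)=1+\theta\,a(u)\,\tilde a(v),\qquad \int a=\int\tilde a=0,\quad\int a^2=\int\tilde a^2=1,\tag{2.1}$$
where $\theta$, $a$ and $\tilde a$ may depend on $n$. We call $a$ a *wave of frequency* $r=r_n\to\infty$ if the following two conditions hold.

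**(W1)** For some constant $M$, the function $a$ extends to $\mathbb R$ with $|a|\le M$ and $a=\Psi'''$, where $|\Psi|\le Mr^{-3}$.

**(W2)** Uniformly on compact subsets of $(0,1)$,
$$a(u)=\sqrt2\,w(u)\cos\{r\varphi(u)+\chi_n\}+o(1).$$
Here $\chi_n$ is a number, and $w$ and $\varphi$ do not depend on $n$. The function $w$ is bounded and continuous, $\varphi\in C^2(0,1)$, and $\inf\varphi'>0$.

Write
$$q(u)=w(u)^4/\varphi'(u)^2,\qquad \bar q=\int_0^1q(u)\,du .$$

*Cosines.* The function $a_r(u)=\sqrt2\cos(\pi ru)$ is a wave with $\bar q=\pi^{-2}$.

*Legendre differences.* Let $b_k$ be the orthonormal Legendre polynomials on $(0,1)$, and let $a_r$ be the normalized version of
$$d_r=b_{r+1}/\sqrt{2r+3}-b_{r-1}/\sqrt{2r-1}.$$
We have $\|d_r\|_2\sim r^{-1/2}$ and $|d_r|\le Cr^{-1/2}$, see Szegő (1959), Section 7.33. Moreover, $\int_0^ub_k=d_k(u)/(2\sqrt{2k+1})$, and $d_k$ vanishes at $0$ and $1$. Integrating three times and extending by zero gives (W1). Laplace's formula (Szegő (1959), Theorem 8.21.2) gives (W2) with frequency $r+\frac12$, $\varphi(u)=\arccos(1-2u)$ and $w^2=(4/\pi)\sin\varphi$. Hence
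$$q(u)=64\pi^{-2}u^2(1-u)^2,\qquad\bar q=32/(15\pi^2).$$
With two such factors, (2.1) is a contamination family with four Legendre terms. We use differences because $\sup|b_r|=\sqrt{2r+1}$ is not bounded in $r$.

We call $a$ *fast* if it is a wave with $r/\sqrt n\to\infty$ and $r/n\to0$. We call it *slow* if it is a wave with $r/\sqrt n\to0$, or a fixed continuous function. Define
$$\sigma^2=\begin{cases}1&\text{if $a$ is slow,}\\ \bar q\,n/r^2&\text{if $a$ is fast.}\end{cases}$$
In both cases $n\sigma^2\to\infty$. The frequency of $\tilde a$ is denoted by $s$, and its other quantities carry a tilde. The signal strength is
$$\lambda_n=n\theta^2\sigma\tilde\sigma .\tag{2.2}$$

### 2.2 Ranks

The following Ramsey argument, of the kind used by Moran et al. (1985), extends lower bounds from rank tests to all tests.

**Proposition 2.1** *Fix $n$, a copula density $f$, a test $\phi$ and $\varepsilon>0$. There are continuous margins and a randomized rank test whose rejection probability is within $\varepsilon$ of that of $\phi$ at these margins, both under $f$ and under independence.*

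**Proof.** For $k,l\in\mathbb N^n$, each with distinct entries, let $\bar\phi(k,l)$ be the average of $\phi$ over the cube $(k,l)+[0,1]^{2n}$. Colour each pair of $n$-subsets of $\mathbb N$ by the list of its $(n!)^2$ values of $\bar\phi$, rounded to within $\varepsilon/2$. For every $N$, the product Ramsey theorem (Graham et al. (1990)) gives two sets of $N$ integers on which the colour is constant. Take margins that are uniform on the corresponding unions of unit intervals.

If $f$ is replaced by its averages over the $N\times N$ grid, the fractional parts of the observations are uniform and independent of the integer parts. As $N\to\infty$, both the total variation cost of this replacement and the probability of tied integer parts vanish. The constant colour defines the rank test. ■

Define the permutation $\rho$ by $S_i=\rho(R_i)$. It is sufficient for the ranks, and it is uniform under independence. Let
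$$A_i=a(U_{(i)}),\qquad\tilde A_j=\tilde a(V_{(j)}).$$
By Hoeffding's (1951) formula, the likelihood ratio of the ranks is
$$L_n(\rho)=E\prod_{i=1}^n\bigl(1+\theta A_i\tilde A_{\rho(i)}\bigr),\tag{2.3}$$
where the expectation is over two independent sets of uniform order statistics.

## 3 Permanents, overlaps

### 3.1 Permanents

For $x_i,y_j\in\mathbb C^D$, with $x\cdot y=\sum_kx_ky_k$, put
$$\operatorname{Per}(x,y)=\frac1{n!}\sum_\rho\prod_{i=1}^n(1+x_i\cdot y_{\rho(i)}),\qquad \mathbf x=n^{-1/2}\sum_ix_i,\quad\mathbf y=n^{-1/2}\sum_jy_j .$$

**Lemma 3.1** *If $|x_i|^2,|y_j|^2\le\varepsilon<1$ for all $i,j$, then*
$$|\operatorname{Per}(x,y)|\le(1-\varepsilon)^{-D}\exp\Bigl\{\frac{|\mathbf x+\overline{\mathbf y}|^2}{4(1-\varepsilon)}\Bigr\}.\tag{3.1}$$
*If $D$ is fixed, $\varepsilon\to0$ and $\mathbf x,\mathbf y$ remain bounded, then $\operatorname{Per}(x,y)-e^{\mathbf x\cdot\mathbf y}\to0$.*

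**Proof.** Let $(\zeta_0,\zeta)$ be a standard complex Gaussian vector in $\mathbb C^{1+D}$. Wick's formula gives
$$n!\operatorname{Per}(x,y)=E\prod_i(\zeta_0+x_i\cdot\zeta)\prod_j(\bar\zeta_0+y_j\cdot\bar\zeta).$$
Apply the inequality of arithmetic and geometric means to the $2n$ squared moduli. The product is then bounded by the $n$th power of the nonnegative Hermitian form
$$|\zeta_0|^2+2\operatorname{Re}(\bar\zeta_0\,m\cdot\zeta)+Q(\zeta),\qquad m=\frac{\mathbf x+\overline{\mathbf y}}{2\sqrt n},\quad0\le Q(\zeta)\le\varepsilon|\zeta|^2 .$$
The cross term is at most $|m|^2|\zeta_0|^2/(1-\varepsilon)+(1-\varepsilon)|\zeta|^2$. So the largest eigenvalue $e_0$ lies between $1$ and $1+|m|^2/(1-\varepsilon)$. The other eigenvalues $e_1,\dots,e_D$ are at most $\varepsilon$, by interlacing. The $n$th moment of the form is
$$n!\sum_{k_0+\dots+k_D=n}e_0^{k_0}\cdots e_D^{k_D}\le n!\,e_0^n(1-\varepsilon)^{-D},$$
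which proves (3.1).

For fixed $k$, inclusion-exclusion shows that the sum of $x_{i_1}\otimes\dots\otimes x_{i_k}$ over distinct indices equals $n^{k/2}\{\mathbf x^{\otimes k}+o(1)\}$. Indeed, a group of two or more coinciding indices contributes $o(n)$. Hence the coefficient of $t^k$ in $\operatorname{Per}(tx,y)$ is $(\mathbf x\cdot\mathbf y)^k/k!+o(1)$. By (3.1) these polynomials are uniformly bounded on $|t|\le2$, so Cauchy's estimates justify summing the limits. ■

### 3.2 Overlaps

Let $A^1,\dots,A^p$ be independent copies of $A$. For nonempty $I\subset\{1,\dots,p\}$ define
$$\xi_I=\frac1{n\sigma}\sum_{i=1}^n\prod_{\alpha\in I}A_i^\alpha .$$
Part (ii) of the next lemma determines the threshold. It says that the variance of $\xi_{12}$ controls its large deviations as well.

**Lemma 3.2** *Let $a$ be fast.*

*(i) For all real $t$ and all weights $|c_i|\le1$, we have $E\exp\{t\sum_ic_iA_i/(n\sigma)\}\le Ce^{Ct^2}$. A bound of the same form holds for each $\xi_I$.*

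*(ii) For every $\varepsilon>0$ and all sufficiently large $n$, we have $Ee^{t\xi_{12}}\le C_\varepsilon e^{(1+\varepsilon)t^2/2}$ for all real $t$.*

*(iii) The variables $\xi_{\alpha\beta}$, $\alpha<\beta$, converge jointly to independent standard normal variables.*

**Proof.** Put $\ell=\lceil n^2/r^2\rceil$. Then $\ell\to\infty$, $\ell/n\to0$ and $n\sigma\sim(\bar qn\ell)^{1/2}$.

*Step 1. Comparison with a random walk.* Let $\Gamma_k$ be the partial sums of independent standard exponential variables, let $\gamma_k$ be the density of $\Gamma_k$, and put $Z_i=\Gamma_i/n$. For $n'\le(1-\delta)n$, the law of $(U_{(i)})_{i\le n'}$ has density
$$\gamma_{n+1-n'}(n-\Gamma_{n'})/\gamma_{n+1}(n)\le C\delta^{-1/2}\tag{3.2}$$
with respect to that of $(Z_i)_{i\le n'}$. If $n'/n\to1-\delta$, the local limit theorem shows that (3.2) is, up to a uniform $o(1)$, a bounded continuous function of $(\Gamma_{n'}-n')/\sqrt n$. The largest order statistics can be treated in the same way by reflection.

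*Step 2. A rough bound.* For $k\ge2$ we have $\|\gamma_k'\|_1=2\max\gamma_k\le Ck^{-1/2}$. Writing $\gamma_k$ as a threefold convolution gives $\|\gamma_k'''\|_1\le Ck^{-3/2}$ for $k\ge6$. By (W1) and integration by parts,
$$\sum_{k\ge1}\sup_x|Ea(x+Z_k)|\le C\sum_{k\ge1}\min\{1,(\ell/k)^{3/2}\}\le C\ell.\tag{3.3}$$
Let $k\ge\ell$ and reveal the walk $\ell$ steps at a time. By (3.3), the mean of $Y=\sum_{i\le k}c_ia(Z_i)$ and the increments of its Doob martingale are bounded by $C\ell$. Hoeffding's lemma yields
$$\log Ee^{tY}\le C\ell|t|+Ck\ell t^2 .$$
Apply this bound and (3.2) to the two halves of the sample. The Cauchy-Schwarz inequality then gives the first statement of (i). The second follows by conditioning on all copies but one.

Similarly, for small $\delta$ and large $n$, any set of indices within $2\delta n$ of the two ends contributes to $\xi_{\alpha\beta}$ a variable $Y'$ with
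$$Ee^{tY'}\le Ce^{C\delta t^2}.\tag{3.4}$$
It remains to study the middle indices, for independent walks $Z^\alpha$.

*Step 3. One block.* Fix $\delta$ and an integer $H$. Fill $[\delta n,(1-\delta)n]$ as far as possible with consecutive blocks $(i_k,i_k+H\ell]$. Let $u_k=i_k/n$, and let $\mathcal F_k$ be generated by the walks up to time $i_k$. Put
$$W_k=\frac1{\ell\sqrt H}\sum_{j=1}^{H\ell}a(Z^1_{i_k+j})\,a(Z^2_{i_k+j}),\qquad m_k=E(W_k\mid\mathcal F_k).$$
By (3.3), $|m_k|\le CH^{-1/2}$. Call the block *good* if both starting points $x_\alpha=Z^\alpha_{i_k}$ lie within $\sqrt{r/n}$ of $u_k$.

Condition on good starting points and write $\kappa=\varphi'(u_k)$. By (W2), the mean value theorem and Donsker's theorem, there is a coupling with independent Brownian motions $B^\alpha$ such that
$$a(Z^\alpha_{i_k+j})=\sqrt2\,w(u_k)\cos\{p_j^\alpha+\kappa B^\alpha_{j/\ell}\}+o_P(1),\qquad p^\alpha_j=r\varphi(x_\alpha+j/n)+\chi_n.$$
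This holds uniformly in $j\le H\ell$, in $k$ and in the starting points.

We shall use the following *averaging principle*. Suppose that $p_{j+1}-p_j=\omega(1+o(1))$ uniformly, with $\omega\asymp\ell^{-1/2}$. Let $\Phi_0$ be periodic and piecewise continuous with mean zero, and let $F$ range over a bounded equicontinuous family. Then
$$\ell^{-1}\sum_{j\le H\ell}\Phi_0(p_j)F(j/\ell)\to0 .$$
This follows by summing over one period at a time.

The principle removes the term that contains the sum of the two phases. Thus $W_k-W\to0$ in probability, where
$$W=\frac{w(u_k)^2}{\sqrt H}\int_0^H\cos\{d(t)+\kappa(B^1_t-B^2_t)\}\,dt,\qquad d(t)=p^1_{\lceil t\ell\rceil}-p^2_{\lceil t\ell\rceil}.\tag{3.5}$$

For normalized measure on $\mathbb R/2\pi\mathbb Z$ and $\|\psi\|_2=1$, the logarithmic Sobolev inequality of Weissler (1980) states that $\int\psi^2\log\psi^2\le2\int\psi'^2$. Combine it with $\int F\psi^2\le\int\psi^2\log\psi^2+\log\int e^F$ and with $\int e^{y\cos x}\le e^{y^2/4}$. This gives, for all real $y$ and $d$,
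$$y\int\cos(x+d)\,\psi^2-\kappa^2\int\psi'^2\le\frac{y^2}{2\kappa^2}.$$
The process $\kappa(B^1-B^2)$ has generator $\kappa^2\partial^2$. Its Feynman-Kac evolution with potential $y\cos(x+d(t))$ therefore has $L_2$-norm at most $\exp\{Hy^2/(2\kappa^2)\}$ over times up to $H$, whatever the function $d$.

Bound the integrand in (3.5) by one until time $H^{1/4}$. At that time the density of the process on the circle has $L_2$-norm tending to one as $H\to\infty$. Hence, for any $\eta>0$ and sufficiently large $H$,
$$\log Ee^{tW}\le\eta/2+\eta|t|/2+q(u_k)t^2/2 .$$
Since $W_k$ and $W$ are bounded, this bound transfers to $W_k$ on compact sets of $t$, up to $o(1)$. For $|t|\ge2M^2\sqrt H/\eta$ we simply have $tW_k\le\eta t^2/2$. So for large $H$, and then large $n$, the function $\Lambda(t)=\log E\{e^{t(W_k-m_k)}\mid\mathcal F_k\}$ satisfies on good blocks
$$\Lambda(t)\le\eta+\eta|t|+\{q(u_k)+\eta\}t^2/2\quad\text{for all }t.$$
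It follows that
$$\Lambda(t)\le\{q(u_k)+C\eta^{1/3}\}t^2/2\quad\text{for all }t.\tag{3.6}$$
For $|t|\ge\eta^{1/3}$ this is immediate. For smaller $t$, note that $\Lambda(0)=\Lambda'(0)=0$ and that the preceding bound makes $\Lambda'''$ uniformly bounded on $[-\frac12,\frac12]$. Therefore $\Lambda(t)/t^2$ varies by at most $C\eta^{1/3}$ on $|t|\le\eta^{1/3}$.

*Step 4. Proof of (ii).* The middle part of $\xi_{12}$ is $\beta_n\sum_kW_k$, where $\beta_n^2\sim H\ell/(\bar qn)$. We have $\limsup\beta_n^2\sum_kq(u_k)\le1$. Iterating (3.6) shows that $\beta_n\sum_{k\text{ good}}(W_k-m_k)$ has moment generating function at most $\exp\{(1+C\eta^{1/3})t^2/2\}$.

By (3.3), $\sum_{k\ge j}|E(m_k\mid\mathcal F_j)|\le CH^{-1/2}$. The martingale argument of Step 2 therefore gives
$$\log E\exp\Bigl(t\beta_n\sum_km_k\Bigr)\le o(1)|t|+Ct^2/H.\tag{3.7}$$

By the maximal form of Chernoff's bound, some block fails to be good with probability at most $Ce^{-cr}$. The middle part is bounded by $M^2/\sigma$, and $\sigma^{-2}\asymp r^2/n=o(r)$. This event thus contributes at most
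$$Ce^{-cr}\exp\{t^2/2+M^4/(2\sigma^2)\}\le Ce^{t^2/2}$$
to the moment generating function. Now combine these bounds with (3.2) and (3.4) by Hölder's inequality, giving the main term an exponent close to one. Taking $\delta$ and $\eta$ small, and then $H$ large, proves (ii).

*Step 5. Proof of (iii).* Define $W_k^{\alpha\beta}$ as in Step 3 for every pair. All starting points lie within $O_P(n^{-1/2})$ of $u_k$. So in (3.5),
$$\sup_t|d(t)-d(0)|=O_P(r\,n^{-1/2}H\ell/n)=O_P(H\sqrt n/r).$$
Let $H\to\infty$ so slowly that $H^2\ell/n\to0$ and that, with probability tending to one, all the conditional approximations (3.5) hold in $L_2$ with constant $d$.

For $t\le t'$, the product of the cosines in (3.5) at times $t$ and $t'$ has mean
$$\tfrac12e^{-\kappa^2(t'-t)}+\tfrac12\cos(2d)\,e^{-\kappa^2(t'+3t)}.$$
Hence the conditional variance of $W_k^{\alpha\beta}$ is $q(u_k)+o(1)$. Of two distinct pairs, each contains a Brownian motion that is absent from the other. Integrating these out bounds the corresponding mean by $e^{-\kappa^2(t+t')/2}$, so the conditional covariance is $o(1)$. Likewise, the product of a cosine at time $t$ and any $B^\alpha_H$ has mean at most $\sqrt t\,e^{-\kappa^2t/2}$ in absolute value. So the covariances with the standardized increments of the walks are also $o(1)$.

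Since $\beta_n|W_k^{\alpha\beta}|\le CH\sqrt{\ell/n}\to0$, the martingale central limit theorem applies. Together with (3.7), it shows that the middle parts converge to independent normal variables with variance $\bar q^{-1}\int_\delta^{1-\delta}q$. They are asymptotically independent of the standardized endpoints of the walks. By Step 1, the same limit holds for the order statistics. Finally let $\delta\to0$ and use (3.4). ■

If $a$ is slow, each $\xi_I$ is bounded. Moreover, $\max_i|U_{(i)}-i/n|=O_P(n^{-1/2})$ implies $n^{-1}\sum_i(A_i^1-A_i^2)^2\to0$. Hence in that case $\xi_{\alpha\beta}\to1$ in probability.

## 4 Theoretical results

### 4.1 Known degrees

**Theorem 4.1** *Let $f$ be given by (2.1), with each of $a$ and $\tilde a$ slow or fast, and let $\lambda_n$ be given by (2.2).*

*(a) Suppose that $\lambda_n\to\lambda<\infty$, with $\lambda<1$ if both factors are fast. Put*
$$\tau^2=\begin{cases}\lambda&\text{if both are slow,}\\ \lambda^2/2&\text{if exactly one is fast,}\\ -\frac12\log(1-\lambda^2)&\text{if both are fast.}\end{cases}$$
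*Under independence, $\log L_n$ converges in distribution to $N(-\tau^2/2,\tau^2)$. The two laws of the ranks are mutually contiguous. The best rank test of level $\alpha_0$ has limiting power $\Phi(\Phi^{-1}(\alpha_0)+\tau)$, where $\Phi$ is the standard normal distribution function.*

*(b) Suppose that both factors are fast and $\liminf\lambda_n\ge1$, or that $\lambda_n\to\infty$. Then there are rank tests for which both error probabilities tend to zero.*

By Proposition 2.1, the power in (a) also bounds the worst-case power of every test that has level $\alpha_0$ for all continuous margins.

**Proof.** Put $\theta_*=(n\sigma\tilde\sigma)^{-1/2}$, which tends to zero. For complex $z$, let $L(z)$ be the polynomial (2.3) with $\theta=z\theta_*$. Thus $L_n=L(z_n)$ for a real $z_n$ with $z_n^2=\lambda_n$.

Write $E_0$ for expectation under independence. Introducing $p$ copies of $A$ and of $\tilde A$, we obtain
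$$E_0\prod_{\alpha=1}^pL(z_\alpha)=E\operatorname{Per}(x,y),\tag{4.1}$$
where the coordinates of $x_i$ and $y_j$ are indexed by the nonempty sets $I\subset\{1,\dots,p\}$. For $I=\{\alpha\}$ we take
$$x_{iI}=(z_\alpha\theta_*)^{1/2}A_i^\alpha,\qquad y_{jI}=(z_\alpha\theta_*)^{1/2}\tilde A_j^\alpha.$$
For $|I|\ge2$ we take
$$x_{iI}=\frac{t_I}{\sqrt n\,\sigma}\prod_{\alpha\in I}A_i^\alpha,\qquad y_{jI}=\frac{t_I}{\sqrt n\,\tilde\sigma}\prod_{\alpha\in I}\tilde A_j^\alpha,\qquad t_I^2=\theta_*^{|I|-2}\prod_{\alpha\in I}z_\alpha .$$
All entries tend to zero uniformly. For $|I|\ge2$ we have $\mathbf x_I=t_I\xi_I$ and $\mathbf y_I=t_I\tilde\xi_I$. When $|I|\ne2$, the coordinates $\mathbf x_I$ and $\mathbf y_I$ are $o(1)$ times uniformly sub-Gaussian variables. For $|I|\ge3$ this follows from Lemma 3.2(i). For $|I|=1$ it follows from Hoeffding's inequality, because $\sum_iA_i=\sum_ia(U_i)$.

*Second moment.* Take $p=2$ and $(z_1,z_2)=(z,\bar z)$. Apart from the negligible coordinates, the exponent in (3.1) is
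$$(1+o(1))\,|z|^2(\xi_{12}+\tilde\xi_{12})^2/4 .$$
If both factors are fast, Lemma 3.2(ii) gives $Ee^{t(\xi_{12}+\tilde\xi_{12})}\le C_\varepsilon e^{(1+\varepsilon)t^2}$. Integrating $t$ against a Gaussian density shows that $E\exp\{y(\xi_{12}+\tilde\xi_{12})^2\}$ stays bounded for each $y<\frac14$. Hölder's inequality absorbs the negligible coordinates, and so
$$\limsup_n\sup_{|z|\le z_0}E_0|L(z)|^2<\infty\qquad\text{for }z_0<1.\tag{4.2}$$
If, say, $a$ is slow, multiply $x_{iI}$ by a large constant and divide $y_{jI}$ by the same constant, for $I=\{1,2\}$. Since $\xi_{12}$ is then bounded, (4.2) holds for every $z_0<\infty$.

*Mixed moments.* Fix $p$. On a sufficiently small polydisc, (3.1) and Lemma 3.2(i) show that $\operatorname{Per}(x,y)$ is bounded in $L_2$. By Lemma 3.1 it equals
$$\exp\Bigl(\sum_{\alpha<\beta}z_\alpha z_\beta\,\xi_{\alpha\beta}\tilde\xi_{\alpha\beta}\Bigr)+o_P(1).$$
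Hence (4.1) and Lemma 3.2(iii) give, boundedly on this polydisc,
$$E_0\prod_\alpha L(z_\alpha)\to\exp\Bigl\{\sum_{\alpha<\beta}k(z_\alpha z_\beta)\Bigr\}.\tag{4.3}$$
Here $k(y)$ equals $y$, $y^2/2$ or $-\frac12\log(1-y^2)$ in the three respective cases. Write $k(y)=\sum_jk_jy^j$, where $k_j\ge0$. With independent standard normal variables $N_j$, the right side of (4.3) is the corresponding mixed moment of
$$L_\infty(z)=\exp\Bigl\{\sum_j\sqrt{k_j}\,N_jz^j-k(z^2)/2\Bigr\}.$$

By Cauchy's formula, all mixed moments of the Taylor coefficients of $L$ converge to those of $L_\infty$. Since $L(0)=1$, each Taylor coefficient of $\log L$ at zero is a fixed polynomial in finitely many coefficients of $L$, and conversely. The coefficients of $\log L_\infty$ are jointly Gaussian, so their law is determined by its moments. Thus the coefficients of $\log L$, and therefore those of $L$, converge jointly in distribution.

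By (4.2), the $j$th coefficient of $L$ has $L_2$-norm at most $Cz_0^{-j}$. The tails of the series are consequently uniformly small on smaller discs. Along any subsequence with $z_n\to z=\pm\sqrt\lambda$, we get $L(z_n)\to L_\infty(z)$ in distribution. This is the stated limit, with $\tau^2=k(\lambda)$. The rest of (a) follows from Le Cam's first and third lemmas and the Neyman-Pearson lemma.

*Proof of (b).* The signal can be weakened in two ways that use only the ranks. First, observations can be discarded. Second, the sample can be *diluted*. Group the observations in pairs and keep the first $X$-value of each pair. Combine it with the first $Y$-value with probability $p_0$, and with the second $Y$-value otherwise. This produces $\lfloor n/2\rfloor$ independent observations from (2.1) with coefficient $p_0\theta$.

Let both factors be fast, so that $\lambda_n$ is proportional to $n^2\theta^2$, and fix $\lambda'\in(0,1)$. Discard observations if $\lambda_n\le5$, and dilute otherwise. We obtain a sample of size of order $n$ whose signal strength tends to $\lambda'$. By (a), the lower limit of the total variation distance between the original rank laws is at least $2\Phi(\sqrt{k(\lambda')}/2)-1$. This tends to one as $\lambda'\uparrow1$. In the other two cases, dilute and let $\lambda'\to\infty$. ■

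**Remark 4.1** The coefficient of $z^j$ in $L(z)$ is
$$\theta_*^j\sum_{i_1<\dots<i_j}E(A_{i_1}\cdots A_{i_j})\,E(\tilde A_{\rho(i_1)}\cdots\tilde A_{\rho(i_j)}).$$
By (4.2), a fixed number of these statistics attains the limiting power in (a) or (b) to any prescribed accuracy. Each is a sum of polynomially many terms, whose weights can be tabulated before the data are seen.

### 4.2 Thresholding estimated coefficients

The information found in Theorem 4.1(b) does not show up as a large estimated Fourier coefficient.

**Proposition 4.2** *Let both factors be fast, let $\lambda_n$ be bounded, and let $rs/(n\log n)\to\infty$. Consider at most $n^C$ statistics $\widehat c=n^{-1}\sum_ie(R_i)\tilde e(S_i)$, whose score functions $e$ and $\tilde e$ are uniformly bounded and sum to zero. Under (2.1),*
$$\max\widehat c^{\,2}=O_P(n^{-1}\log n).$$

**Proof.** Let $t=\pm\sqrt{\log n}$. By (2.3), the expectation of $\prod_i\{1+tn^{-1/2}e(R_i)\tilde e(S_i)\}$ equals $E\operatorname{Per}(x,y)$, where
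$$x_i=\Bigl(\theta^{1/2}A_i,\ (t/\sqrt n)^{1/2}e(i),\ \frac{t_*\,e(i)A_i}{\sqrt n\,\sigma}\Bigr),\qquad t_*^2=t\theta\sqrt n\,\sigma\tilde\sigma,$$
and $y_j$ is defined analogously. We have $|t_*|^4=t^2\lambda_n\sigma\tilde\sigma\to0$, and the second coordinates of $\mathbf x$ and $\mathbf y$ vanish. By (3.1) and Lemma 3.2(i), the expectation is bounded. The product is at least $\exp(t\sqrt n\,\widehat c-Ct^2)$. Hence
$$P\bigl(\sqrt n\,|\widehat c\,|>y\sqrt{\log n}\bigr)\le Cn^{C-y},$$
and a union bound finishes the proof. ■

In particular, apply the penalty (1.1) to cosine coefficients computed from $(R_i-\frac12)/n$ and $(S_i-\frac12)/n$, with $m_n\to\infty$ and $m_n\le n$. Under the conditions of the proposition, this rule selects no term with probability tending to one.

### 4.3 Unknown degrees

Let $(a_r)$ be either the cosines or the Legendre differences of Section 2.1.

**Theorem 4.3** *Fix $\varepsilon_0>0$ and $C_0\ge1$. Let $m_-\le m_+$ depend on $n$, with $m_-^2/(n\log n)\to\infty$ and $m_+/n\to0$. There is a sequence of randomized rank tests with level tending to zero whose power tends to one uniformly over all densities $1+\theta a_r(u)a_s(v)$ with*
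$$m_-\le r,s\le m_+,\qquad C_0^{-1}\le r/s\le C_0,\qquad\lambda_n\ge1+\varepsilon_0 .$$

The test guesses the phase on a small fraction of the ranks, amplifies this guess, and checks the result on unused data. We first describe one amplification step.

Assume for now that $1+\varepsilon_0\le\lambda_n\le5(1+\varepsilon_0)$. We may take $\theta>0$, because the construction is unchanged when $\tilde a$ changes sign. With $\ell=\lceil n^2/r^2\rceil$ we have $\theta^2\asymp1/\ell$.

Divide $[\delta,1-\delta]$, on each axis, into $K$ equal *strips*. For a $U$-strip $F$ let $D_F=\{i:U_i\in F\}$, and define $\tilde D_G$ likewise for a $V$-strip $G$. Divide the ranks into consecutive *windows* of length $h=H\ell$. Only windows lying wholly among the ranks of one strip are used. The numbers $\delta$, $K$ and $H$ are fixed.

For a window starting at rank $j_0$, put $u=j_0/n$, $\omega=r\varphi'(u)/n$ and $p_j=r\varphi(j/n)$. For $j,k$ in the window define
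$$\mathsf K_{jk}=w(u)^2\cos(p_j-p_k)\,e^{-\omega^2|j-k|/2}.$$
Write $U_{(j)}=\Gamma_j/\Gamma_{n+1}$ and $N_j=\Gamma_j-\Gamma_{j_0}-(j-j_0)$. Expanding $\varphi(U_{(j)})$ about $j/n$ gives, uniformly in the window,
$$A_j=\sqrt2\,w(u)\cos(p_j+\chi+\omega N_j)+o_P(1),\tag{4.4}$$
with a random phase $\chi$ that does not depend on $j$. The error in the phase is $O_P(r/n+\sqrt n/r)$. By the averaging principle,
$$\frac{\theta^2}h\sum_{j,k}\mathsf K_{jk}A_jA_k=\frac{\theta^2w(u)^4}{2h}\sum_{j,k}e^{-\omega^2|j-k|/2}\cos\{\omega(N_j-N_k)\}+o_P(1).\tag{4.5}$$
The main terms on the right are bounded and independent across windows. Up to $o(1)$, their means equal
$$J(u):=\frac{\theta^2}h\sum_{j,k}\mathsf K_{jk}^2=\frac{\theta^2n^2}{r^2}\,q(u)\{1+O(1/H)\}+o(1).\tag{4.6}$$
Let $J_F$ be the average of $J(u)$ over the windows with $u\in F$. By the law of large numbers, the average of (4.5) over the windows of $F$ is $J_F+o_P(1)$.

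Suppose that the observations $i\in D_F$ carry real *marks* $g_i$ with mean $\bar g$, and let $g_{[k]}$ be the mark of the observation with rank $k$. Define new marks by
$$g_i^+=\psi(\widehat A_{R_i}),\qquad\widehat A_j=\theta\sum_k\mathsf K_{jk}(g_{[k]}-\bar g).\tag{4.7}$$
The sum runs over the window of $j$, and $\psi$ rounds towards zero onto a finite grid. Outside the windows in use, put $g_i^+=0$. We write $\langle\cdot\rangle_D$ for an average over $i\in D$.

**Lemma 4.4** *Let $\mathcal G_F$ be generated by all $V_i$, by $D_F$, and by the $U_i$ with $i\notin D_F$. Let the marks be $\mathcal G_F$-measurable. Suppose that, with probability tending to one, they are bounded by a constant and take a bounded number of values. Suppose also that*
$$\langle g\,\tilde a(V)\rangle_{D_F}=1+o_P(1),\qquad\langle g^2\rangle_{D_F}\le\mu+o_P(1).$$
*Let $\eta>0$. For a grid that is sufficiently fine and long in terms of $\eta$, $\mu$ and the fixed constants, and for every cell $D'=D_F\cap\tilde D_G$,*
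$$\langle g^+a(U)\rangle_{D'}\ge J_F-\eta-o_P(1),\qquad\langle(g^+)^2\rangle_{D'}\le\mu J_F+C_1+o_P(1).$$
*The constant $C_1$ does not depend on $K$, $\mu$ or $\eta$.*

**Proof.** Adjoin variables $\epsilon_i\in\{-M,M\}$ such that $(U_i,V_i,\epsilon_i)$ has density
$$\tfrac12\{1+\theta a(u)\epsilon\}\{1+\epsilon\,\tilde a(v)/M^2\}.$$
Summing over $\epsilon$ returns (2.1). The integral of $a$ over any interval is $O(1/r)=o(n^{-1/2})$. Therefore $\langle g\epsilon\rangle_{D_F}=1+o_P(1)$, and $\bar\epsilon=\langle\epsilon\rangle_{D_F}=O_P(n^{-1/2})$.

Condition on $\mathcal G_F$ and on all $\epsilon_i$. The $U_i$ with $i\in D_F$ are then independent, with densities on $F$ proportional to $1+\theta a(u)\epsilon_i$. Call $(g_i,\epsilon_i,1_{D'}(i))$ the *type* of observation $i$.

Let $\mathcal W$ be the union of two windows of $F$. Consider the joint law of the order statistics in $F$ and the types at the ranks in $\mathcal W$. We compare it with two simpler laws. Under $Q_0$, the order statistics are those of a uniform sample on $F$, and the types are drawn independently of them, with replacement, from $D_F$. The law $Q_1$ is defined by
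$$\frac{dQ_1}{dQ_0}=\prod_{j\in\mathcal W}\frac{1+\theta A_j\epsilon_{[j]}}{1+\theta A_j\bar\epsilon}.$$
This density is bounded in $L_2(Q_0)$, because $h\theta^2$ is bounded.

With $\bar a$ the mean of $a$ on $F$, the density of the true conditional law with respect to $Q_1$ is
$$\varrho\cdot\operatorname{Per}(\sqrt\theta A,\sqrt\theta\epsilon)\cdot\prod_{j\in\mathcal W}(1+\theta A_j\bar\epsilon)\Big/\prod_{i\in D_F}(1+\theta\bar a\epsilon_i).\tag{4.8}$$
Here the permanent is taken over the remaining ranks and types, and $\varrho$ is the likelihood ratio of sampling without replacement to sampling with replacement.

Each factor of (4.8) tends to one in $Q_0$-probability:

- For $\varrho$, use the bound of Diaconis and Freedman (1980). For $k$ draws from $\nu$ objects of $b$ types, the two sampling schemes differ by at most $2bk/\nu$ in total variation. Here $k/\nu=O(\ell/n)$.
- For the permanent, use Lemma 3.1. The sum of the remaining $\epsilon$'s is $O_P(\sqrt n)$. So is the sum of the remaining $A_j$, because the empirical process bound for intervals gives $\sup_x|\sum_{i\in D_F}a(U_i)1(U_i\le x)|=O_P(\sqrt n)$.
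- For the two products, take logarithms and use $h\theta/\sqrt n\to0$ and $\sqrt n\,\bar a\to0$.

By the $L_2$ bound, (4.8) also tends to one in $Q_1$-probability. So the true conditional law is within $o_P(1)$ of $Q_1$ in total variation, uniformly over pairs of windows.

Under $Q_1$ and given the order statistics, the variables $g_{[k]}-\bar g$ are independent. Their means are $\theta A_k(1+o(1))$, and their variances are at most $\mu+o(1)$. Thus $\widehat A_j$ has mean $\theta^2\sum_k\mathsf K_{jk}A_k+o(1)$, whose square is at most a constant $C_1$. Its variance is at most $\mu\theta^2\sum_k\mathsf K_{jk}^2+o(1)$.

Rank $j$ belongs to $D'$ with probability $p'+o(1)$, where $p'=|D'|/|D_F|$, and its own mark changes $\widehat A_j$ by only $O(\theta)$. A sufficiently fine and long grid makes $E|\psi(\widehat A_j)-\widehat A_j|\le\eta p'/M$, and $|\psi(x)|\le|x|$ always holds. Consequently, the window averages of $1_{D'}g^+a(U)$ and of $1_{D'}(g^+)^2$ have conditional means that are, respectively,
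$$\text{at least }\ p'\Bigl(\frac{\theta^2}h\sum_{j,k}\mathsf K_{jk}A_jA_k-\eta\Bigr)-o(1)\qquad\text{and at most }\ p'\{\mu J(u)+C_1\}+o(1).$$
The deviations from these means are bounded, and under $Q_1$ they are uncorrelated for distinct windows. By the total variation bound, their average over the windows tends to zero in probability under the true law. The law of large numbers for (4.5) completes the proof. ■

**Proof of Theorem 4.3.** For each pair $(r,s)$ we construct a test of level at most $e^{-cr^2/n}$. Its power will tend to one along every sequence with $1+\varepsilon_0\le\lambda_n\le5(1+\varepsilon_0)$. This suffices. Apply these tests for all pairs, both to the original sample and to dilutions with $p_0=1,\frac12,\frac14,\dots$ down to $1/n$, and reject if any of them rejects. Under each alternative, one of these samples has its signal strength in the required range. The total level is $O(n^2\log n)\,e^{-cm_-^2/n}$, which tends to zero.

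The construction first uses some unobserved quantities. These will afterwards be guessed.

*Initial marks.* Let $\iota>0$ be small, and select every $\lceil1/\iota\rceil$th window of $V$-ranks. In a selected window, give rank $j$ the mark $\operatorname{sign}\cos(\tilde p_j+\chi')$. Here $\chi'\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ is chosen to maximize the average over the window of the mark times $\tilde A_j$. All other marks are zero. By (4.4) and the averaging principle, the maximum is at least
$$\frac2\pi\,\tilde w(u)\Bigl|h^{-1}\sum_je^{\mathrm i\tilde\omega\tilde N_j}\Bigr|-o_P(1).\tag{4.9}$$
The main terms in (4.9) are independent across windows, and their means are bounded away from zero.

*Amplification.* Let $T$ be even. For $0\le t\le T$ we define marks $g^t(\mathcal I,\mathcal J)$. Here $\mathcal I$ and $\mathcal J$ are sets of $U$-strips and $V$-strips that together omit at most $T+1-t$ strips.

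Let $g^0(\mathcal I,\mathcal J)$ be the initial marks on the strips of $\mathcal J$, and zero elsewhere. For even $t$ and $F\in\mathcal I$, restrict $g^t(\mathcal I\setminus\{F\},\mathcal J)$ to $D_F$, rescale it so that $\langle g\,\tilde a(V)\rangle_{D_F}=1$, and apply (4.7). This defines $g^{t+1}(\mathcal I,\mathcal J)$ on $D_F$. It is zero outside the strips of $\mathcal I$. For odd $t$, interchange the two coordinates. The scale factors, and $\theta$ in (4.7), are rounded to multiples of $1/n$ in $[0,n]$, which affects none of the limits.

By induction, $g^t(\mathcal I,\mathcal J)$ is determined by three things: the strip (or end interval) containing each coordinate, the $U_i$ lying in strips of $\mathcal I$, and the $V_i$ lying in strips of $\mathcal J$. So each step satisfies the measurability condition of Lemma 4.4.

Let $\mu_t$ bound, up to $o_P(1)$, the mean square of the rescaled marks at level $t$. Given the $V_i$, the events $U_i\in F$ are independent and have probabilities $|F|(1+o(1))$. Hence, if $T/K$ is small, (4.9) gives $\langle g^0\tilde a(V)\rangle_{D_F}\ge c\iota-o_P(1)$. Also $\langle(g^0)^2\rangle_{D_F}\le\iota+o_P(1)$. We may therefore take $\mu_0=C/\iota$.

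Put $J_{\mathcal I}=\sum_{F\in\mathcal I}|F|J_F$. Summing the conclusions of Lemma 4.4 over $F\in\mathcal I$ shows that the next scale factors are bounded with probability tending to one. It also shows that the next rescaled marks have mean square at most
$$\frac{\mu_tJ_{\mathcal I}+C_1}{(J_{\mathcal I}-\eta)^2}+o_P(1).$$
By (4.6), the ratio $J_{\mathcal I}/(n\theta^2\sigma^2)$ is as close to one as we wish when $\delta$, $1/H$ and $T/K$ are small. The numbers $n\theta^2\sigma^2$ and $n\theta^2\tilde\sigma^2$ are bounded away from zero and infinity, and their product is $\lambda_n^2\ge(1+\varepsilon_0)^2$. We can thus fix $\delta$, $H$, $\eta$ and a bound on $T/K$, independently of $\iota$, such that
$$\mu_{t+2}\le\frac{\mu_t}{1+\varepsilon_0}+C_2 .$$
We also take $\eta$ smaller than half of a positive lower bound for (4.6), on both axes. With $T$ and $K$ of order $\log(1/\iota)$, the last two inputs then satisfy $\mu_{T-2},\mu_{T-1}\le C_3$, where $C_3$ does not depend on $\iota$.

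*Validation.* Fix a $U$-strip $F_0$ and a $V$-strip $G_0$, and let $D_0=D_{F_0}\cap\tilde D_{G_0}$. Let $g$ be the marks at level $T-1$ with only $G_0$ omitted, and let $\tilde g$ be the marks at level $T$ with only $F_0$ omitted. By Lemma 4.4, with probability tending to one their mean squares on $D_0$ are bounded, and
$$\langle g\,a(U)\rangle_{D_0}\ge c,\qquad\langle\tilde g\,\tilde a(V)\rangle_{D_0}\ge c.\tag{4.10}$$
Clipping both sets of marks at a sufficiently large constant preserves (4.10) with a smaller $c$. None of these constants depends on $\iota$.

Split $D_0$ at random into pairs $\{i,k\}$, discarding one observation if necessary. Let $T_n$ be the average of $(g_i-g_k)(\tilde g_i-\tilde g_k)$ over the pairs.

On $D_0$, regard $g$ as a function of the $U$-rank and $\tilde g$ as a function of the $V$-rank. Neither function depends on how the $U$-values and $V$-values are matched inside $D_0$, since the inputs to both omit $F_0$ and $G_0$. Condition on everything except the two possible matchings within each pair. The terms of $T_n$ are then independent, with means
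$$\frac\theta2\,(g_i-g_k)\{a(U_i)-a(U_k)\}\cdot(\tilde g_i-\tilde g_k)\{\tilde a(V_i)-\tilde a(V_k)\}+O(\theta^2).\tag{4.11}$$

Consider the average over the pairs of the product that multiplies $\theta/2$ in (4.11). If the matching of $D_0$ were uniform, this average would concentrate at four times the product of two empirical covariances, that of $g$ with $a(U)$ and that of $\tilde g$ with $\tilde a(V)$. By the bounded differences inequality for permutations, any fixed deviation would have probability at most $e^{-cn}$. The true matching has density at most $e^{C\theta n}=e^{o(n)}$ with respect to the uniform one, so the same concentration holds under the alternative.

The means of $a(U)$ and $\tilde a(V)$ on $D_0$ tend to zero, and $\theta\sqrt n\to\infty$. From (4.10) we conclude that, with probability tending to one,
$$|D_0|\ge n/(4K^2)\quad\text{and}\quad T_n\ge c_1\ell^{-1/2},\tag{4.12}$$
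where $c_1$ does not depend on $\iota$.

*The test.* Apart from the ranks and the randomization, the construction uses only a *hint*. It consists of the ranks at which the strips begin and end, the finitely many rounded numbers, and the phases $\chi'$. There are at most $n^{C(\iota)}4^{\iota n/\ell}$ hints. Reject if (4.12) holds for at least one of them. We have just shown that the power tends to one.

Under independence, and for a fixed hint, the two matchings within each pair are equally likely. Hoeffding's inequality bounds the probability of (4.12) by $\exp\{-c_2n/(K^2\ell)\}$, where $c_2$ does not depend on $\iota$. Since $K=O(\log(1/\iota))$, we can fix $\iota$ such that $\iota\log4\le c_2/(2K^2)$. Finally, $n/\ell\sim r^2/n\gg\log n$. So the level is at most $e^{-cr^2/n}$, as required. ■

**Remark 4.2** With known margins, a search over the degrees is not free. The uniform mixture of $N$ alternatives of the form (2.1), with orthonormal products, has chi-squared divergence $\{(1+\theta^2)^n-1\}/N$ from independence, cf. Theorem 1 of Berrett et al. (2021). Hence $n\theta^2$ must be at least of order $\log N$, which is why penalties such as (1.1) are logarithmic. With unknown margins, in the range of Theorem 4.3, even the constant in the threshold is unaffected by the search.

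**Remark 4.3** The test in Theorem 4.3 searches over exponentially many hints. It detects the component, and we do not claim that it identifies the degrees. Our results also do not cover degrees of exact order $\sqrt n$, degrees of order $n$ or more, non-uniform starts, or sums of products with several different frequencies.

## 5 Application

For $\sqrt n\ll r,s\ll n$, the constants of Section 2.1 give the critical coefficients
$$|\theta|=\pi\,\frac{\sqrt{rs}}n\quad\text{(cosines)},\qquad|\theta|=\pi\sqrt{\frac{15}{32}}\;\frac{\sqrt{rs}}n\quad\text{(Legendre differences)}.$$
Shifting the phase does not change $\bar q$. So for the sinusoidal alternative $1+2\theta\sin(2\pi ku)\sin(2\pi kv)$, the critical sample size is $2\pi k/|\theta|$ when $\theta\to0$ and $k|\theta|\to\infty$. Alternatives of this shape, with fixed amplitude, are a common benchmark for independence tests, see e.g. Berrett and Samworth (2019).

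Table 1 shows the limiting power given by Theorem 4.1. Recall that the definition (2.2) of the signal strength differs between the rows.

**Table 1** *Limiting power of the best rank test of level 0.05.*

| $\lambda$ | 0.5 | 0.9 | 0.99 | 1 | 2 |
|---|---|---|---|---|---|
| both factors slow | 0.17 | 0.24 | 0.26 | 0.26 | 0.41 |
| one factor fast | 0.10 | 0.16 | 0.17 | 0.17 | 0.41 |
| both factors fast | 0.10 | 0.23 | 0.40 | 1 | 1 |

As an example, take cosines with $r=s\sim n^{3/4}$ and $\theta=t\,n^{-1/4}$. With known margins every $t>0$ is detected consistently, since $n\theta^2\to\infty$. With unknown margins, no test is uniformly consistent for $t<\pi$, and a rank test is consistent for $t\ge\pi$. For $t>\pi$ the degrees need not be known. The thresholding rule with penalty (1.1), applied to the ranks, returns the independence copula with probability tending to one for every fixed $t$.
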